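# The Sharp Isometry Threshold for Incremental Learning in Matrix Sensing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gradient descent (GD) with small initialization solves matrix sensing by passing through the best solutions of rank $1,2,\dots$ in turn. Jin, Li, Lyu, Du and Lee (2023) proved this when the restricted isometry constant satisfies $\delta\lesssim\kappa^{-4.5}r^{-1}$, where $r$ is the rank of the target and $\kappa$ is its largest eigenvalue divided by its smallest eigengap. We determine the correct condition up to an absolute constant. The bound $\delta\lesssim\kappa^{-1}r^{-1/2}$ suffices for every instance. For almost every instance, it suffices that $\delta$ be small compared with each eigengap divided by the norm of the part of the target not yet learned. Counterexamples show that this condition is sharp for every spectrum. For almost every target with geometrically decaying spectrum, $O(dr)$ Gaussian measurements therefore suffice, whatever the condition number and the amount of over-parameterization. We also allow step sizes of order $1/\|Z^*\|$ and locate every rank increase up to a bounded number of iterations.

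## 1 Introduction

Models trained by gradient methods often fit simple structure before complex structure. This *incremental learning* is one proposed explanation of why over-parameterized models generalize. Matrix sensing is a basic non-convex problem in which it can be studied rigorously.

We observe $y_i=\langle A_i,Z^*\rangle$ for $i\le m$, where the $A_i$ are symmetric $d\times d$ matrices and $Z^*\succeq0$ has rank $r<d$. We run GD with step size $\mu$ from $U_0=\alpha\bar U\in\mathbb R^{d\times\hat r}$ on
$$f(U)=\phi(UU^\top),\qquad \phi(Z)=\frac1{4m}\sum_{i=1}^m\big(y_i-\langle A_i,Z\rangle\big)^2,$$
and let $\alpha\to0$. Let $\lambda_1\ge\dots\ge\lambda_d$ be the eigenvalues of $Z^*$, and put
$$g_s=\lambda_s-\lambda_{s+1},\qquad \kappa=\lambda_1/\min_{s\le r}g_s,\qquad q=\min(\hat r,r).$$

Jin et al. (2023, Theorem 4.1) showed that GD comes within $O(\alpha^{c/\kappa^2})$ of the best solution of each rank $s\le q$, in order. They assume the restricted isometry property (RIP) with constant $\delta\le10^{-12}\kappa^{-4.5}r^{-1}$, and a step size $\mu\le10^{-4}\delta/\lambda_1$. For $\lambda_s=2^{-s}$, this requires $\delta$ to be exponentially small in $r$, although the components are well separated. We ask how much isometry is really needed.

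### 1.1 Our Contributions

**Definition 1.1** (Jin et al., 2023). A *best rank-$s$ solution* $Z_s^*$ is a minimizer of $\phi$ over positive semidefinite (PSD) matrices of rank at most $s$.

The answer is given by
$$\chi=\max_{s\le q}\frac{\tau_s}{g_s},\qquad \bar\chi=\max_{s\le q}\frac{\tau_1}{g_s},\qquad\text{where }\ \tau_s=\Big(\sum_{i\ge s}\lambda_i^2\Big)^{1/2}.$$
Always $\chi\le\bar\chi\le\kappa\sqrt r$. For $\lambda_s=2^{-s}$ we have $\chi<3$, while $\kappa=2^{r-1}$.

**Theorem 1.1** (Informal version of Theorems 4.1–4.3). *Let $\mu<1/(20\lambda_1)$ and $\alpha\to0$.*

1. *If $\delta<1/(100\bar\chi)$, GD visits $Z_1^*,\dots,Z_q^*$ in order, with errors at most $\alpha^{(g_s/\lambda_s)^2/5}$. The $s$-th jump occurs at iteration $t_s\log(1/\alpha)+O(1)$, for explicit $t_s$.*
2. *For almost every instance, with Gaussian $\bar U$, the condition $\delta<1/(100\chi)$ already gives these visits and jump times, with polynomially small errors.*
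3. *For $\hat r\ge r$ and every spectrum with $\chi\ge10$, incremental learning of the best solutions fails on a neighborhood of an instance with $\delta<9/\chi$.*

Part 2 is the main difficulty. While the first component is being learned, the measurement error may far exceed $\lambda_r$. The directions that will later carry the small components then need not be close to any eigenvector of $Z^*$, so we cannot split the iterate into signal and error relative to $Z^*$. We track its exterior powers instead. Each jump multiplies them by scalar *connection coefficients*, and incremental learning holds when these do not vanish. We prove that they are generically nonzero by analytic continuation to a target whose unlearned part is infinitesimal.

Our results are asymptotic in $\alpha$. The constants, and the required smallness of $\alpha$, depend on the instance and are not estimated.

**Organization.** Sections 2 and 3 cover earlier work and notation. Section 4 states the theorems and the key lemmas, and Section 5 analyzes the trajectory. The appendices contain the remaining proofs.

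## 2 Related work

**Low-rank matrix recovery.** Recovery by over-parameterized GD was proved by Li et al. (2018) and Stöger and Soltanolkotabi (2021). The latter assume $\delta\lesssim(\lambda_r/\lambda_1)^2r^{-1/2}$, as does Wind (2023) in the asymmetric case. The resulting sample size is quadratic in $r$ and polynomial in $\lambda_1/\lambda_r$. The survey of Chou et al. (2026) notes that it is unclear whether either dependence is needed.

With spectral initialization and known rank, Stöger and Zhu (2024) and Li and Huang (2026) reach $m\gtrsim dr(\lambda_1/\lambda_r)^2$. Corollary 4.1 removes both dependences for GD with small initialization and decaying spectra. Unlike ours, the earlier recovery results allow repeated eigenvalues and are non-asymptotic.

**Incremental learning of GD.** Gissin et al. (2020) and Jiang et al. (2022) treat full observations. Li et al. (2021) introduced greedy low-rank learning and showed that the flow leaves the origin along a dominant direction. Their treatment of higher ranks makes assumptions on the trajectory; see also Jacot et al. (2021). Our chains are discrete versions of their greedy path. The closest work is Jin et al. (2023), from whom we take the plan of combining a trajectory analysis with the rank-constrained landscape.

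Jump times are known for diagonal networks (Berthier, 2023; Pesme and Flammarion, 2023), and (4.1) is a matrix analogue of their recursions. Those analyses rest on a mirror-flow structure (see Berthier and Pillaud-Vivien, 2026), which is unavailable here.

**Landscape and dynamical tools.** Lemma B.3 is an optimality certificate in the spirit of Ha et al. (2020). Exterior powers are standard in the theory of Lyapunov exponents. Lemma 3.1 is a Levinson-type estimate, and Lemma 4.1 is Poincaré's classical parametrization of a strong unstable curve. We prove the versions that we use.

## 3 Preliminaries

### 3.1 Notations

We write $\|\cdot\|$ for the spectral norm and $\sigma_k$ for the $k$-th singular value. A symmetric matrix has a *gap at $k$* if its $k$-th largest eigenvalue exceeds the next one. Let $\mathcal A(Z)=m^{-1/2}(\langle A_i,Z\rangle)_{i}$ and $H=\mathcal A^*\mathcal A$. Define
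$$M(Z)=H(Z^*-Z),\qquad N(Z)=Z+M(Z),\qquad \Delta(Z)=N(Z)-Z^*=(H-I)(Z^*-Z),$$
$$B(Z)=I+\mu M(Z),\qquad G(Z)=B(Z)ZB(Z),\qquad \tilde B(Z)=B(Z)(I+\mu Z).$$
With $Z_n=U_nU_n^\top$, GD reads $U_{n+1}=B(Z_n)U_n$, so $Z_{n+1}=G(Z_n)$. If $M(W)W=0$, then $\tilde B(W)=I+\mu N(W)$.

An *instance* is a pair $p=(\mathcal A,X)$, with $X\in\mathbb R^{d\times r}$ and $Z^*=XX^\top$. "Almost every" refers to Lebesgue measure on instances, for fixed $d,r,m,\mu$. We put $L=\log(1/\alpha)$. Constants $C$ never depend on $\alpha$ or on the iteration.

### 3.2 Assumptions

Let $\delta$ be the least number such that $\big|\|\mathcal AE\|^2-\|E\|_F^2\big|\le\delta\|E\|_F^2$ for all symmetric $E$ of rank at most $2r$.

**Proposition 3.1.** *If $E$ is symmetric of rank at most $2r$ and $\Pi$ is an orthogonal projector of rank at most $r$, then $\|((H-I)E)\Pi\|_F\le2\delta\|E\|_F$. In particular, $\|(H-I)E\|\le2\delta\|E\|_F$.*

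*Proof.* Polarization gives $|\langle(H-I)E,F\rangle|\le\delta\|E\|_F\|F\|_F$ when both ranks are at most $r$. Splitting each matrix into two orthogonal parts gives the bound with $2\delta$ for ranks at most $2r$. Take $F$ to be the symmetric part of $((H-I)E)\Pi$. ∎

**Assumption 3.1.** $20\mu\lambda_1<1$. This is in force throughout.

**Assumption 3.2.** For $k\le q$, the matrix $\hat V_k^\top\bar U$ has rank $k$, where $\hat V_k$ consists of the top $k$ eigenvectors of $M(0)$.

Assumption 3.2 holds almost surely for Gaussian $\bar U$. Jin et al. state their condition with the eigenvectors of $Z^*$, but their spectral-phase argument (their Lemma D.1) uses the form above.

### 3.3 Exterior powers

The matrix $\wedge^kA$ of $k\times k$ minors is multiplicative in $A$, and $\|\wedge^kA\|=\sigma_1(A)\cdots\sigma_k(A)$. We set $\wedge^0A=1$. A $k$-plane is represented by the wedge product of a basis. If $S\succ0$ has a gap at $k$, the top eigenvalue of $\wedge^kS$ is simple, and its eigenvector represents the top-$k$ eigenspace of $S$.

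**Lemma 3.1.** *Let $\sup_{n\ge0}\|T^n\|\le K$, and let $\|x_{i+1}-Tx_i\|\le\epsilon_i\|x_i\|$. Then*
$$\|x_n-T^{n-j}x_j\|\le K\big(e^{K\sum_{j\le i<n}\epsilon_i}-1\big)\|x_j\|.$$
*If $T^n\to\Pi$ and $\sum\epsilon_i<\infty$, then $x_n$ converges to some $x_\infty\in\operatorname{range}\Pi$, and the bound with $n=\infty$ holds for $\|x_\infty-\Pi x_j\|$.*

*Proof.* Variation of constants bounds the left side by $K\sum_{j\le i<n}\epsilon_i\|x_i\|$. Induction gives $\|x_i\|\le K\|x_j\|\prod_{j\le l<i}(1+K\epsilon_l)$, and the sum telescopes. For the last claim, let $n\to\infty$ and then $j\to\infty$. ∎

## 4 Main results

Given matrices $W_0=0,W_1,\dots,W_q$, let $\theta_{s,k}$ be the $k$-th largest eigenvalue of $N(W_s)$, and put $b_{s,k}=1+\mu\theta_{s,k}$. The *jump times* are defined by $t_0=0$ and the triangular system
$$\sum_{s<k}(t_{s+1}-t_s)\log b_{s,k}=1,\qquad k=1,\dots,q.\tag{4.1}$$
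Let $h_k$ be the continuous function with $h_k(0)=1$ and slope $-\log b_{s,k}$ on $[t_s,t_{s+1}]$. Thus $h_k(t_k)=0$.

In all our applications $b_{s,s+1}>1$ and $b_{s,k}>b_{s,k+1}>0$ for $s<k\le q$. Induction on $k$ then gives $t_k>t_{k-1}$ and $h_{k+1}>h_k\ge0$ on $(0,t_k]$.

**Definition 4.1.** GD *follows* $(W_s)$ with rates $\rho_s<1$ and constant $C$ if the following hold.

- **(a)** For $k\le q$ and $n\le t_kL$, we have $C^{-1}\le\sigma_k(U_n)/\alpha^{h_k(n/L)}\le C$. The upper bound also holds for $k=q+1$ and $n\le t_qL$.
- **(b)** For $1\le s<q$ and $t_sL\le n\le t_{s+1}L$, we have $\|Z_n-W_s\|_F\le C\big(\rho_s^{\,n-t_sL}+\alpha^{2h_{s+1}(n/L)}\big)$.
- **(c)** If $\hat r=q$, then $\|Z_n-W_q\|_F\le C\rho_q^{\,n-t_qL}$ for all $n\ge t_qL$.
- **(d)** If $\hat r>q$ and $W_q=Z^*$, put $h=h_{q+1}(t_q)>0$. For $t_qL\le n\le\alpha^{-h/2}$, we have $\sigma_{q+1}(U_n)\le C\alpha^h$ and $\|Z_n-Z^*\|_F\le C(\rho_q^{\,n-t_qL}+\alpha^{2h})$.

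**Theorem 4.1** (Every instance). *Suppose $100\delta\bar\chi<1$ and Assumption 3.2 holds. Then $Z_1^*,\dots,Z_q^*$ are unique. For some $C$ and all small $\alpha$, GD follows $(Z_s^*)$ with rates $\rho_s=e^{-\mu g_s/2}$ and constant $C$. In particular, there are times $T_1<\dots<T_q$ such that*
$$\|Z_{T_s}-Z_s^*\|_F\le\alpha^{(g_s/\lambda_s)^2/5},\qquad \lim_{\alpha\to0}\max_{n\le T_s}\sigma_{s+1}(U_n)=0.$$

**Theorem 4.2** (Almost every instance). *Let $\bar U$ have independent standard Gaussian entries. For almost every instance with $100\delta\chi<1$, the $Z_s^*$ are unique and the following holds. For every $\epsilon>0$ there are $C$ and $\alpha_0$ such that, for each $\alpha<\alpha_0$, GD follows $(Z_s^*)$ with rates $e^{-\mu g_s/2}$ and constant $C$ with probability at least $1-\epsilon$.*

**Corollary 4.1.** *Fix $\gamma\in(0,1)$. Let the $A_i$ be the symmetric parts of independent standard Gaussian matrices, with $m\ge C_\gamma dr$. For almost every $X$ with $\lambda_{s+1}\le(1-\gamma)\lambda_s$ for all $s$, the conclusion of Theorem 4.2 holds with probability at least $1-C_\gamma e^{-c_\gamma m}$ over $\mathcal A$.*

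The order $dr$ is optimal, since it is the order of the number of degrees of freedom.

**Theorem 4.3** (Sharpness). *Let $\hat r\ge r$, let $X$ satisfy $10\le\chi<\infty$, and let $m=d(d+1)/2$. There are an index $s<r$ and an operator $\mathcal A$ with $\delta<9/\chi$ such that every instance near $(\mathcal A,X)$ has the following property, for some $c>0$. For Gaussian $\bar U$, with probability tending to one as $\alpha\to0$, there is a time $T$ with*
$$\sigma_{s+1}(U_T)\ge c\qquad\text{and}\qquad\phi(Z_n)\ge\phi(Z_s^*)+c\quad\text{for all }n\le T.$$

So GD reaches rank $s+1$ without having approached a best rank-$s$ solution. When $\chi<10$, Theorem 4.2 already allows an absolute constant $\delta$. For any $\kappa\ge r\ge2$, the spectrum $\lambda_i=\kappa-i+1$ has $\chi\ge\kappa\sqrt r/2$. Hence the order $\kappa^{-1}r^{-1/2}$ given by Theorem 4.1 is also the best possible in terms of $\kappa$ and $r$.

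### 4.1 Key lemmas

Lemmas 4.1–4.3 do not use RIP.

**Definition 4.2.** A PSD matrix $W$ of rank $s$ is *stable* if:

- $M(W)W=0$ and $I+\mu N(W)\succ0$;
- $N(W)$ has a gap at $s$, and its top-$s$ eigenspace is $\operatorname{range}W$;
- $DG(W)$ has spectral radius less than one on the tangent space $\mathcal T_W$ to the symmetric matrices of rank $s$.

The last two conditions are void for $W=0$. We say that $W$ *has an exit* if the eigenvalues of $N(W)$ satisfy $\theta_{s+1}>\max(0,\theta_{s+2})$.

**Lemma 4.1** (Exit curve). *Let $W$ be stable of rank $s$ with an exit. Let $u$ be a unit eigenvector for $\theta_{s+1}$, and put $b=1+\mu\theta_{s+1}$. Then*
$$\Gamma(y)=\lim_{n\to\infty}G^n(W+b^{-2n}y\,uu^\top)$$
*is entire, has rank at most $s+1$, is PSD for $y\ge0$, and satisfies $G(\Gamma(y))=\Gamma(b^2y)$.*

*As $y\downarrow0$, we have $\Gamma(y)=W+O(y)$ and $\sigma_{s+1}(\Gamma(y))\sim y$, and $\operatorname{range}\Gamma(y)$ tends to $\operatorname{range}W\oplus\mathbb Ru$.*

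*Every PSD orbit $(Y_j)_{j\in\mathbb Z}$ of $G$ with $Y_j-W=O(b^{2j})$ as $j\to-\infty$ has the form $Y_j=\Gamma(yb^{2j})$ with $y\ge0$.*

**Definition 4.3.** A *chain* is a sequence of stable matrices $W_0,\dots,W_q$ of ranks $0,\dots,q$ with the following properties for $1\le s\le q$. The matrix $W_{s-1}$ has an exit, with curve $\Gamma_s$. For every *phase* $z>0$, the orbit
$$Y_j^s(z)=\Gamma_s\big(z^2b_{s-1,s}^{2j}\big)$$
converges to $W_s$ as $j\to\infty$, and every $B(Y_j^s(z))$ is invertible.

Put $\pi_{s,k}=b_{s,1}\cdots b_{s,k}$. When $N(W_s)$ has a gap at $k$, let $\omega_{s,k}$ be a unit wedge representing its top-$k$ eigenspace.

**Lemma 4.2** (Transport). *Fix a chain, $1\le s\le k<d$ and $z>0$, and write $Y_j=Y^s_j(z)$. Suppose $N(W_{s-1})$ has a gap at $k$.*

1. *For fixed $j$, the matrices $\pi_{s-1,k}^{-J}\wedge^k\big(\tilde B(Y_{j-1})\cdots\tilde B(Y_{-J})\big)$ are bounded in $J$. Applied to $\omega_{s-1,k}$, they converge as $J\to\infty$ to a vector $\xi_j\ne0$ representing a plane $P_j\supseteq\operatorname{range}Y_j$. We have $P_{j+1}=B(Y_j)P_j$. As $j\to-\infty$, $P_j$ tends to the top-$k$ eigenspace of $N(W_{s-1})$.*
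2. *Let $\Pi$ project onto the top eigenspace of $\wedge^k(I+\mu N(W_s))$. Then $\xi_\infty=\lim_{j\to\infty}\pi_{s,k}^{-j}\xi_j$ exists in $\operatorname{range}\Pi$. It is nonzero if $\liminf_{j\to\infty}\|\Pi\xi_j\|/\|\xi_j\|>0$. If $N(W_s)$ has a gap at $k$, we define the connection coefficient by $\xi_\infty=D_{s,k}(z)\,\omega_{s,k}$.*
3. *The chain persists for nearby instances. The objects $W_s$, $Y_j$, $\xi_j$ and, given the second gap, $D_{s,k}$ are analytic in $(z,p)$. Locally uniformly in $(z,p)$, the orbit $Y_j$ converges geometrically at both ends, and $\xi_\infty-\Pi\pi_{s,k}^{-j}\xi_j\to0$.*

A chain is *transversal* if $N(W_s)$ has a gap at $k$ whenever $s<k\le q$, and no $D_{s,k}$ with $1\le s\le k\le q$ vanishes identically. Note that $D_{s,s}$ never vanishes, since in that case $P_j=\operatorname{range}Y_j\to\operatorname{range}W_s$.

**Lemma 4.3** (Trajectory). *Consider a transversal chain of any length $q\le\min(\hat r,d-1)$. Let $\rho_s<1$ exceed the spectral radius of $DG(W_s)$ on $\mathcal T_{W_s}$.*

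1. *If no $D_{s,k}$ has a zero and Assumption 3.2 holds, then for some $C$ and all small $\alpha$, GD follows the chain.*
2. *If $\bar U$ is Gaussian and $\epsilon>0$, then for some $C$ and each small $\alpha$, GD follows the chain with probability at least $1-\epsilon$.*

**Lemma 4.4** (Landscape). *Suppose $\operatorname{rank}Z^*\le r$ and $100\delta\tau_s<g_s$ for all $s\le q$, where $q\le r$ is arbitrary. Then $Z_0^*,\dots,Z_q^*$ are unique and form a chain, with spectral radii at most $1-0.9\mu g_s$. If $100\delta\tau_1<g_k$ for all $k\le q$, the chain is transversal and no $D_{s,k}$ has a zero.*

**Lemma 4.5** (Generic transversality). *The chain $(Z_s^*)$ is transversal for almost every instance with $100\delta\chi<1$.*

### 4.2 Proofs of the main results

*Proof of Theorem 4.1.* Lemmas 4.4 and 4.3(1) show that GD follows $(Z_s^*)$. It remains to compute the exponent. Put $\gamma_s=g_s/\lambda_s$. By (B.1) and Weyl's inequality, $|\theta_{i,k}-\lambda_k|\le g_s/49$ for all $i,k$. Hence
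$$\log b_{i,s}-\log b_{i,s+1}\ge0.91\mu g_s,\qquad 0<\log b_{i,s}\le\tfrac{50}{49}\mu\lambda_s .$$
With (4.1), these give
$$h_{s+1}(t_s)=\sum_{i<s}(t_{i+1}-t_i)(\log b_{i,s}-\log b_{i,s+1})\ge0.89\gamma_s .$$
For $s<q$ we have $\log b_{s,s+1}\le\mu\lambda_s$, so $t_{s+1}-t_s\ge0.89\gamma_s/(\mu\lambda_s)$. At $T_s=\lfloor(t_s+t_{s+1})L/2\rfloor$, the bound in (b) is $O(\alpha^{0.22\gamma_s^2}+\alpha^{0.89\gamma_s})$. At $T_q=\lceil(t_q+4/(\mu g_q))L\rceil$, the bound in (c) or (d) is $O(\alpha^{1.78})$, because $\gamma_r=1$. The constants are absorbed for small $\alpha$. The claim about $\sigma_{s+1}$ follows from (a) and (d). ∎

*Proof of Theorem 4.2.* Combine Lemmas 4.4, 4.5 and 4.3(2). ∎

*Proof of Corollary 4.1.* Here $\tau_s^2\le\lambda_s^2/\gamma$ and $g_s\ge\gamma\lambda_s$, so $\chi\le\gamma^{-3/2}$. By Candès and Plan (2011, Theorem 2.3), for each $\delta_0>0$ there are $C,c$ such that $m\ge Cdr$ Gaussian measurements give $\delta\le\delta_0$ with probability at least $1-Ce^{-cm}$. The law of $\mathcal A$ has a density. By Fubini's theorem, for almost every $X$, it almost surely avoids the exceptional set of Theorem 4.2. ∎

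Theorem 4.3 is proved in Appendix D.

## 5 Proof of Lemma 4.3

### 5.1 Predicted times and phases

Set $\omega_{s,0}=\pi_{s,0}=a_0=1$, and
$$a_k=\|(\wedge^k\bar U)^\top\omega_{0,k}\|=\det(\hat V_k^\top\bar U\bar U^\top\hat V_k)^{1/2}.$$
Start from $n_0=0$ and $v_{0,k}=\alpha^ka_k$. For $s<q$, let $n_{s+1}$ be the integer for which
$$z_{s+1}:=b_{s,s+1}^{\,n_{s+1}-n_s}\,v_{s,s+1}/v_{s,s}\in[1,b_{s,s+1}).$$
For $s<k\le q$, put
$$v_{s+1,k}=v_{s,k}\,\pi_{s,k}^{\,n_{s+1}-n_s}\,|D_{s+1,k}(z_{s+1})|.$$
Call $(\alpha,\bar U)$ *$\eta$-good* if $\|\bar U\|\le1/\eta$ and all the numbers $a_k$ and $|D_{s,k}(z_s)|$ are at least $\eta$. In case 1 of the lemma, a single $\eta$ works for all $\alpha$, by compactness.

In case 2, the ratios $c_k=a_k/a_{k-1}$ are the Gram–Schmidt norms of independent Gaussian vectors. They are therefore independent and have densities. By the recursion, $\log z_s$ equals $\log c_s$ plus a function of $(\alpha,c_1,\dots,c_{s-1})$, modulo $\log b_{s-1,s}$.

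Each $D_{s,k}$ is analytic and not identically zero. So the measure of $\{z\in[1,b_{s-1,s}]:|D_{s,k}(z)|<\eta\}$ tends to zero with $\eta$. Conditioning successively, the probability of being $\eta$-good tends to one as $\eta\to0$, uniformly in $\alpha$.

It thus suffices to prove (a)–(d) uniformly over $\eta$-good pairs with small $\alpha$. For such pairs and $k>s$,
$$\log(v_{s,k}/v_{s,k-1})=-L+\sum_{i<s}(n_{i+1}-n_i)\log b_{i,k}+O(1).\tag{5.1}$$
Comparing the definition of $n_{s+1}$ with (4.1) gives $n_s=t_sL+O(1)$.

Uniformity follows if every sequence of good pairs with $\alpha\to0$ has a subsequence along which (a)–(d) eventually hold with a finite constant. We may therefore pass to subsequences freely, and we assume that $\bar U$ converges and $z_s\to\bar z_s$. We write $o_J$ for a quantity satisfying $\lim_{J\to\infty}\limsup_{\alpha\to0}\|o_J\|=0$.

### 5.2 The spectral phase

Define
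$$\Omega_n^k=\Big(\prod_{i<n}\det(I+\mu Z_i)\Big)\wedge^kU_n,\qquad\text{so that}\qquad\sigma_k(U_n)=\|\Omega_n^k\|/\|\Omega_n^{k-1}\|.$$
For $U_n$ in a bounded set,
$$\big\|\Omega_{n+1}^k-\wedge^k\tilde B(Z_n)\,\Omega_n^k\big\|\le C\sigma_{k+1}(U_n)\,\|\Omega_n^k\|.\tag{5.2}$$
Indeed, $U_{n+1}=\tilde B(Z_n)(I+\mu Z_n)^{-1}U_n$. In the singular bases of $U_n$, the matrix
$$\det(I+\mu Z_n)\wedge^k\big((I+\mu Z_n)^{-1}U_n\big)-\wedge^kU_n$$
is diagonal. Its entry for a $k$-set $S$ is $\prod_{i\in S}\sigma_i\,\big(\prod_{i\notin S}(1+\mu\sigma_i^2)-1\big)$, which is at most $C\sigma_1\cdots\sigma_{k+1}$.

We prove by induction on $s$ that, for some fixed unit vectors $\zeta_k$,
$$Z_{n_s+J}=W_s+o_J,\qquad \frac{\Omega^k_{n_s+J}}{v_{s,k}\pi_{s,k}^J}=\omega_{s,k}\zeta_k^\top+o_J\quad(s\le k\le q).\tag{$E_s$}$$
For fixed $J$, we have $U_J/\alpha=(I+\mu N(0))^J\bar U+o(1)$. The gaps of $N(0)$ then give $(E_0)$.

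### 5.3 The plateau phase

Assume $(E_s)$ with $s<q$, and consider the window $n_s+J\le n\le n_{s+1}-J$. Put $b=b_{s,s+1}$ and
$$x_n=z_{s+1}b^{\,n-n_{s+1}}=(v_{s,s+1}/v_{s,s})\,b^{\,n-n_s}.$$
The $x_n$ sum to $O(b^{-J})$ over the window. We claim that $\sigma_{s+1}(U_n)\le2x_n$ throughout the window, for large $J$ and small $\alpha$.

At the first index this follows from $(E_s)$. Suppose it holds up to $n$. Iterating the contraction estimate of Lemma A.1 gives
$$\|Z_i-W_s\|_F\le o_J\,\rho_s^{\,i-n_s-J}+Cx_i^2\qquad(i\le n).\tag{5.3}$$
In particular, the iterates stay where that lemma applies. For $s=0$, (5.3) is immediate, with $\rho_0=1/2$ say.

Thus $\epsilon_i=C(\|Z_i-W_s\|_F+\sigma_{s+1}(U_i))$ has sum $o_J$. By (5.2), for each $k\ge s$ we may apply Lemma 3.1 with these $\epsilon_i$ and with $T=\pi_{s,k}^{-1}\wedge^k(I+\mu N(W_s))$. This matrix has norm one and fixes $\omega_{s,k}$. Hence, uniformly for $i\le n+1$,
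$$\Omega_i^k=v_{s,k}\pi_{s,k}^{\,i-n_s}\big(\omega_{s,k}\zeta_k^\top+o_J\big)\qquad(s\le k\le q).\tag{5.4}$$
Dividing the norms for $k=s+1$ and $k=s$ gives
$$\sigma_{s+1}(U_{n+1})=x_{n+1}(1+o_J).\tag{5.5}$$
This proves the claim, so (5.3)–(5.5) hold on the whole window.

### 5.4 The jump phase

By (5.3) and continuity of $G$, the matrices $Z_{n_{s+1}+j}$ are bounded for each fixed $j\in\mathbb Z$. Along a diagonal subsequence they converge to an orbit $(Y_j)$. By (5.3), $Y_j-W_s=O(b^{2j})$ as $j\to-\infty$. By (5.5), $\sigma_{s+1}(Y_j)\sim\bar z_{s+1}^2b^{2j}$. Lemma 4.1 identifies the orbit:
$$Z_{n_{s+1}+j}\longrightarrow Y_j^{s+1}(\bar z_{s+1})\qquad\text{for every fixed }j.\tag{5.6}$$

In particular, $\sigma_{s+2}(U_{n_{s+1}+j})\to0$. So for $k\ge s+1$, the relative error in (5.2) tends to zero over any fixed number of steps near $n_{s+1}$. Propagate (5.4) from time $n_{s+1}-J$ to time $n_{s+1}+j$. Let $\alpha\to0$ and then $J\to\infty$. Lemma 4.2(1) gives
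$$\frac{\Omega^k_{n_{s+1}+j}}{v_{s,k}\,\pi_{s,k}^{\,n_{s+1}-n_s}}\longrightarrow\xi_j\zeta_k^\top .$$
As $j\to\infty$, we have $\pi_{s+1,k}^{-j}\xi_j\to D_{s+1,k}(\bar z_{s+1})\,\omega_{s+1,k}$ and $Y_j\to W_{s+1}$. This is $(E_{s+1})$, after absorbing signs into the $\zeta_k$.

### 5.5 The final phase

Fix a large $J$. On the windows, (5.1), (5.3) and (5.4) give (b), and (a) for $k\le q$.

If $\hat r>q$, then (5.2) shows that $\|\Omega_n^{q+1}\|$ grows by a factor of at most $\pi_{s,q+1}(1+\epsilon_n)$ per step in the $s$-th window. It grows by bounded factors in the remaining $O(1)$ steps. This gives the upper bound in (a) for $k=q+1$ on the windows.

In those remaining steps, $B(Z_n)$ and its inverse are bounded, by (5.6) or because $Z_n\to0$. So all singular values change by bounded factors, and (a) extends to these steps. So does (b), whose right side is bounded below there.

If $\hat r=q$, then $(E_q)$ and Lemma A.1 give (c).

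In case (d), $N(W_q)=Z^*$, so $\pi_{q,q+1}=\pi_{q,q}$. Put $x=\sigma_{q+1}(U_{n_q+J})=O(\alpha^h)$. Repeat Section 5.3 on the window $n_q+J\le n\le\alpha^{-h/2}$, with the hypothesis $\sigma_{q+1}(U_n)\le2x$. Then (5.3) holds with $x_i=x$, and $\sum\epsilon_i=o_J+O(\alpha^{h/2})=o_J$. So (5.4) holds for $k=q$, while $\pi_{q,q}^{-n}\|\Omega_n^{q+1}\|$ grows by a total factor of at most $1+o_J$. Hence $\sigma_{q+1}(U_{n+1})\le(1+o_J)x$. This closes the induction and proves (d). ∎

## 6 Conclusion

For generic instances, the isometry constant needed to learn the best low-rank solutions in order is $\Theta(1/\chi)$. Each eigengap has to dominate only the measurement error that remains when its component is learned.

We have not described the exceptional set in Theorem 4.2, nor bounded how small $\alpha$ must be. For $\delta$ above $1/\chi$, GD can miss the best intermediate solutions. Whether it still generically recovers $Z^*$ under a constant $\delta$ is left open.

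# Appendix

## A Dynamics near a chain

**Lemma A.1.** *Let $W$ be stable of rank $s\ge1$, and let $\rho$ exceed the spectral radius of $DG(W)$ on $\mathcal T_W$. For a suitable norm and all PSD $Z$ near $W$,*
$$|G(Z)-W|\le\rho|Z-W|+C\sigma_{s+1}(Z).$$

*Proof.* Choose a norm on $\mathcal T_W$ in which $DG(W)$ has norm less than $\rho$, and extend it to all symmetric matrices. If $Z'$ has rank $s$, then $Z'-W$ is within $O(|Z'-W|^2)$ of $\mathcal T_W$. Hence $|G(Z')-W|\le\rho|Z'-W|$ near $W$. Apply this to the rank-$s$ truncation of $Z$, and use that $G$ is locally Lipschitz. ∎

### A.1 Proof of Lemma 4.1

Write $B=B(W)$ and $\beta=b^2$. Since $BW=W$, the derivative $\mathcal L=DG(W)$ is
$$\mathcal L\Xi=B\Xi B-\mu\big(H(\Xi)W+WH(\Xi)\big).\tag{A.1}$$
It preserves $\mathcal T_W$. The quotient by $\mathcal T_W$ is the space of symmetric matrices on $\ker W$, where $\mathcal L$ acts as $\Xi\mapsto B\Xi B$. So $\beta>1$ is a simple eigenvalue, and all others are smaller in modulus. Its left eigenvector is $\ell(\Xi)=u^\top\Xi u$. Its right eigenvector $\Xi_0$, normalized by $\ell(\Xi_0)=1$, compresses to $uu^\top$ on $\ker W$.

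Choose a norm with $|\mathcal L|=\beta$. Put $F(\Xi)=G(W+\Xi)-W$ and $F_n(\Xi)=F^n(\beta^{-n}\Xi)$. Near zero, $|DF(\Xi)|\le\beta(1+C|\Xi|)$. On a small ball, induction gives $|F^i(\beta^{-n}\Xi)|\le2\beta^{i-n}|\Xi|$ for $i\le n$. By the chain rule, every $F_n$ is 2-Lipschitz there. Summing the quadratic errors gives
$$\beta^nF^i(\beta^{-n-i}\Xi)=(\mathcal L/\beta)^i\Xi+O(\beta^{-n}|\Xi|^2).\tag{A.2}$$

Applying $F_n$ to the left side produces $F_{n+i}(\Xi)$. Also $(\mathcal L/\beta)^i\Xi\to\ell(\Xi)\Xi_0$. Hence $F_{n+i}(\Xi)-F_n(\ell(\Xi)\Xi_0)\to0$ as $n\to\infty$, uniformly for $i\ge n$ and $\Xi$ in a smaller ball. So $F_n$ converges uniformly there, to a function of $\ell(\Xi)$ alone.

These estimates also hold for complex $\Xi$. The identity $F_{n+i}(\Xi)=F^i(F_n(\beta^{-i}\Xi))$ extends the convergence to all bounded sets. Thus $W+F_n(\Xi)\to\Gamma(\ell(\Xi))$, where $\Gamma$ is entire and $G(\Gamma(y))=\Gamma(\beta y)$. The rank and positivity claims hold because $G$ preserves both properties.

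Taking $n=0$ in (A.2) gives $\Gamma(y)=W+y\Xi_0+O(y^2)$. First-order perturbation of the zero eigenvalue of $W$ gives the claims as $y\downarrow0$.

Finally, for an orbit as in the statement, $\Xi_n=\beta^n(Y_{-n}-W)$ has a subsequential limit $\Xi$, with $\ell(\Xi)\ge0$. Along that subsequence, $Y_j=W+F_{n+j}(\beta^j\Xi_n)\to\Gamma(\beta^j\ell(\Xi))$. ∎

### A.2 Proof of Lemma 4.2

*Part 1.* As $j\to-\infty$, the matrices $\pi_{s-1,k}^{-1}\wedge^k\tilde B(Y_j)$ converge geometrically to a matrix of norm one that fixes $\omega_{s-1,k}$. By Lemma 3.1, the products are bounded, their values at $\omega_{s-1,k}$ are Cauchy in $J$, and $\pi_{s-1,k}^{-j}\xi_j\to\omega_{s-1,k}$ as $j\to-\infty$. Invertibility gives $\xi_j\neq0$ for all $j$. Being a nonzero limit of wedges, $\xi_j$ represents a plane.

By Lemma 4.1, there are $k$-planes containing $\operatorname{range}Y_{-J}$ whose unit wedges tend to $\omega_{s-1,k}$. Since the products are bounded, starting from these wedges gives the same limit. Now $\tilde B(Y_j)$ maps $\operatorname{range}Y_j$ onto $\operatorname{range}Y_{j+1}$, so $P_j\supseteq\operatorname{range}Y_j$. Consequently $(I+\mu Y_j)P_j=P_j$, and $P_{j+1}=B(Y_j)P_j$.

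*Part 2.* By Lemma A.1, $Y_j\to W_s$ geometrically. Apply Lemma 3.1 to $x_j=\pi_{s,k}^{-j}\xi_j$. It gives convergence and $\|\xi_\infty-\Pi x_j\|\le C\rho^j\|x_j\|$ for some $\rho<1$. The nonvanishing criterion follows.

*Part 3.* The map $G$ is polynomial in $(Z,p)$, so we may let $(z,p)$ range over a small complex neighborhood. The implicit function theorem on the manifold of rank-$s$ symmetric matrices continues $W_s$ to a holomorphic family of fixed points.

For real $p$, the relations $BWB=W$, $B\succ0$ and $W\succeq0$ force $BW=W$, as one sees from the diagonal of $W$ in an eigenbasis of $B$. So $M(W_s)W_s=0$ for real $p$, and hence for complex $p$. The other conditions in Definition 4.2 are open.

The eigenvalue $\beta$ remains simple and dominant. The estimates of Section A.1 are therefore locally uniform, $Y_j$ is holomorphic, and $Y_j\to W_{s-1}$ at a uniform geometric rate as $j\to-\infty$.

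The contraction on rank-$s$ matrices in Lemma A.1 also holds uniformly for nearby complex matrices and parameters, by the same proof. By continuity, $Y_j$ enters the contraction neighborhood at a locally fixed index. So $Y_j\to W_s$ at a uniform geometric rate. Since $Y_j(b_{s-1,s}z)=Y_{j+1}(z)$, a compact interval of phases covers all orbits, and the chain persists.

The bounds from Lemma 3.1 are now locally uniform. Where there is a gap, $\pi$ and $\omega$ continue holomorphically, with $\omega^\top\omega=1$, and the powers of $\pi^{-1}\wedge^k(I+\mu N)$ converge uniformly to $\omega\omega^\top$. Thus $\xi_j$ and $D_{s,k}$ are uniform limits of holomorphic functions. ∎

## B Proofs for the landscape results

Assume $100\delta\tau_s<g_s$. Since $\tau_s\ge g_s$, this implies $\delta<1/100$. Define
$$\mathcal K_s=\{Z\succeq0:\ \operatorname{rank}Z\le s,\ \|Z\|\le2\lambda_1,\ \|\mathcal A(Z-Z^*)\|\le1.01\tau_s\}.$$
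On $\mathcal K_s$, RIP gives $\|Z-Z^*\|_F\le1.02\tau_s$. By Proposition 3.1, for projectors $\Pi$ of rank at most $r$,
$$\max\big(\|\Delta(Z)\|,\|\Delta(Z)\Pi\|_F\big)\le2.04\,\delta\tau_s\le g_k/49\quad\text{whenever }100\delta\tau_s<g_k.\tag{B.1}$$
In particular, $\|N(Z)\|\le2\lambda_1$ and $\|M(Z)\|\le2.03\lambda_1$. So $B(Z)$ and $I+\mu N(Z)$ are positive definite.

### B.1 Descent and invariant sets

**Lemma B.1.** *If $Z=UU^\top\in\mathcal K_s$, then $G(Z)\in\mathcal K_s$ and $\phi(G(Z))\le\phi(Z)-\frac\mu4\|M(Z)U\|_F^2$.*

*Proof.* Put $V=M(Z)U$ and $U'=U+\mu V=(I-\mu Z)U+\mu N(Z)U$. The function $x(1-\mu x^2)$ increases on $[0,\sqrt{2\lambda_1}]$. Hence
$$\|U'\|\le\sqrt{2\lambda_1}\,\big(1-2\mu\lambda_1+\mu\|N(Z)\|\big)\le\sqrt{2\lambda_1}.$$
Since $G(Z)-Z=\mu(VU'^\top+UV^\top)$ has rank at most $2r$,
$$\begin{aligned}4\big(\phi(G(Z))-\phi(Z)\big)&=-2\langle M(Z),G(Z)-Z\rangle+\|\mathcal A(G(Z)-Z)\|^2\\&\le-\mu\,(4-4.06\mu\lambda_1-8.08\mu\lambda_1)\,\|V\|_F^2 .\end{aligned}$$
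Both claims follow. ∎

In an eigenbasis, write $Z^*=\operatorname{diag}(\Sigma_1,\Sigma_2)$ with $\Sigma_1$ of size $k$. The operator $\mathcal SK=K\Sigma_1-\Sigma_2K$ is self-adjoint, with spectrum in $[g_k,\lambda_1]$. Put $e(K)=\langle K,\mathcal SK\rangle$ and
$$\mathcal V_k=\Big\{\operatorname{range}\tbinom IK:\ e(K)\le g_k/16\Big\}.$$
For $g_k>0$ this is a compact set of $k$-planes, on which $\|K\|_F\le1/4$. Any two of its planes satisfy $\det(I+K_1^\top K_2)\ne0$. So the inner products of their unit wedges are bounded away from zero.

**Lemma B.2.** *Let $Z\in\mathcal K_s$, $s\le k\le r$ and $100\delta\tau_s<g_k$.*

1. *$N(Z)$ has a gap at $k$. Its top-$k$ eigenspace is interior to $\mathcal V_k$, and is the only $N(Z)$-invariant plane in $\mathcal V_k$.*
2. *If $P\in\mathcal V_k$ contains $\operatorname{range}Z$, then $B(Z)P\in\mathcal V_k$.*

*Proof.* Write $g=g_k$ and $R=(-K\ \ I)\,\Delta(Z)\binom IK$. If $\|K\|\le1/4$, then (B.1) gives $\|R\|_F\le\frac{17}{16}\cdot\frac g{49}\le\frac g{45}$.

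*Part 1.* Weyl's inequality gives the gap. By the Davis–Kahan theorem, the sine of the largest angle between the top-$k$ eigenspaces of $N(Z)$ and $Z^*$ is at most $\|\Delta\|/(g-\|\Delta\|)\le1/48$. So the former is a graph with $\|K\|\le1/4$. Its invariance means $\mathcal SK=R$, whence $e(K)\le\|R\|_F^2/g<g/16$. Any other invariant $k$-plane contains a nonzero vector orthogonal to the top eigenspace, so it is not in $\mathcal V_k$.

*Part 2.* Let $Q=I+\mu(I\ \ 0)M(Z)\binom IK$. Then $\|Q-I\|\le1/9$, so $\|Q^{-1}-I\|\le1/8$. Since $P\supseteq\operatorname{range}Z$, we have $(-K\ \ I)Z=0$. Hence $B(Z)P$ is the graph of
$$K'=K-\mu(\mathcal SK-R)Q^{-1}=K-\mu(\mathcal SK-R'),$$
where $\|R'\|_F\le x/8+g/40$ and $x=\|\mathcal SK\|_F$. Using $\mu\|\mathcal S\|\le1$ and $x^2\ge g\,e(K)$,
$$e(K')\le e(K)+\mu\big(\|R'\|_F^2-x^2\big)\le\Big(1-\tfrac{31}{32}\mu g\Big)e(K)+\frac{\mu g^2}{800}\le\frac g{16}.\qquad∎$$

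### B.2 An optimality certificate

**Lemma B.3.** *Let $W\in\mathcal K_s$ satisfy $M(W)W=0$, and suppose its range is the top-$s$ eigenspace of $N(W)$. Then $W$ is the unique best rank-$s$ solution. It is stable, with spectral radius at most $1-0.9\mu g_s$.*

*Proof.* Let $\theta_i$ be the eigenvalues of $N(W)$, put $\theta^+=\max(\theta_{s+1},0)$, and let $\Pi_\perp$ project onto $\ker W$. The nonzero eigenvalues of $W$ are $\theta_1,\dots,\theta_s$, and $M(W)\preceq\theta^+\Pi_\perp$. By (B.1) and $\delta\lambda_s<g_s/100$,
$$(1-\delta)\theta_s-\theta^+\ge0.9g_s.\tag{B.2}$$

By the Eckart–Young theorem, $W$ is a best rank-$s$ approximation of $W+\theta_s\Pi_\perp$. So $\|Z-W\|_F^2\ge2\theta_s\langle\Pi_\perp,Z\rangle$ whenever $\operatorname{rank}Z\le s$. If also $Z\succeq0$, then
$$4(\phi(Z)-\phi(W))=\|\mathcal A(Z-W)\|^2-2\langle M(W),Z\rangle\ge(1-\delta-\theta^+/\theta_s)\|Z-W\|_F^2 .$$
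With (B.2), this proves optimality and uniqueness.

Write $W=UU^\top$ with $U\in\mathbb R^{d\times s}$. The Hessian of $f$ at $U$ is
$$\nabla^2f[V,V]=\tfrac12\|\mathcal A(UV^\top+VU^\top)\|^2-\langle M(W),VV^\top\rangle\le7\lambda_1\|V\|_F^2 .$$
It annihilates the directions that rotate $U$. So it preserves their orthogonal complement, $\{V:U^\top V\text{ is symmetric}\}$. On this complement,
$$\tfrac12\|UV^\top+VU^\top\|_F^2=\|VU^\top\|_F^2+\|U^\top V\|_F^2\ge\theta_s\|V\|_F^2,$$
so the Hessian is at least $0.9g_s$ by (B.2). The map $V\mapsto UV^\top+VU^\top$ is an isomorphism from this complement to $\mathcal T_W$, and it conjugates $I-\mu\nabla^2f$ to $DG(W)$. ∎

### B.3 Proof of Lemma 4.4

We argue by induction on $s$. The matrix $W_0=0\in\mathcal K_1$ is stable. Suppose $W_{s-1}=Z_{s-1}^*$ has been constructed.

Comparison with the rank-$(s-1)$ truncation of $Z^*$ gives $\|\mathcal A(W_{s-1}-Z^*)\|\le\sqrt{1+\delta}\,\tau_s<1.01\tau_s$. As in (B.1), $\|\Delta(W_{s-1})\|\le g_s/49$. Hence $\|W_{s-1}\|<2\lambda_1$, and $W_{s-1}$ has an exit by Weyl's inequality.

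Fix $z>0$. By Lemmas 4.1 and B.2(1), for all sufficiently negative $j$ the matrix $Y_j=Y_j^s(z)$ lies in $\mathcal K_s$, has rank $s$, and has range in $\mathcal V_s$. Lemmas B.1 and B.2(2), with the invertibility of $B$, propagate these properties to all $j$.

Let $W$ be an accumulation point as $j\to\infty$. Lemma B.1 gives $M(W)W=0$. It also gives $\phi(W)<\phi(W_{s-1})$, because the orbit is not constant. Since $W_{s-1}$ is optimal for rank $s-1$, the matrix $W$ has rank $s$.

Its range is therefore a limit of ranges of the $Y_j$, so it lies in $\mathcal V_s$. This range is invariant under $N(W)$, hence is the top-$s$ eigenspace by Lemma B.2(1). By Lemma B.3, $W=Z_s^*$ and $W$ is stable. Thus $Y_j\to Z_s^*$, which completes the induction.

Now suppose $100\delta\tau_1<g_k$ for all $k\le q$. Then Lemma B.2 applies for all $s\le k\le q$, and it gives the required gaps. With Lemma 4.2(1), it also shows that every $P_j$ lies in $\mathcal V_k$. So does the top-$k$ eigenspace of $N(W_s)$. Thus $|\langle\omega_{s,k},\xi_j\rangle|\ge c\|\xi_j\|$ for some $c>0$, and $D_{s,k}(z)\ne0$ by Lemma 4.2(2). ∎

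## C Proof of Lemma 4.5

Let $\mathcal P_s$ be the open set of instances with $20\mu\lambda_1<1$ and $100\delta\tau_i<g_i$ for all $i\le s$. Here we allow $\operatorname{rank}X<r$. By Lemmas 4.4 and 4.2(3), the chain $W_0,\dots,W_s$ is defined and analytic on $\mathcal P_s$. The instances of the lemma lie in $\mathcal P_q$, and $\mathcal P_q\subseteq\mathcal P_s$ for $s\le q$.

**Step 1: repeated eigenvalues have codimension two.** Suppose $E=Z^*-W_i\ne0$. Then $y=\mathcal AE\ne0$ by RIP. For symmetric $F$, perturb $\mathcal A$ in the direction $Z\mapsto\langle F,Z\rangle y$. With $W_i$ held fixed, the derivative of $M(W_i)$ is
$$S=\|y\|^2F+\langle F,E\rangle HE .$$
The map $F\mapsto S$ is invertible. Indeed $\langle S,E\rangle=2\|y\|^2\langle F,E\rangle$, so $S=0$ forces $F=0$.

We may therefore choose any symmetric $S$ with $SW_i=0$. For such $S$, the fixed-point equation of $W_i$ is unchanged to first order, so $W_i$ has derivative zero. Hence the map from $\mathcal A$ to the restriction of $N(W_i)$ to $\ker W_i$ is a submersion, when written in an orthonormal frame depending analytically on $W_i$.

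Symmetric matrices with a repeated eigenvalue form a finite union of submanifolds of codimension at least two. Their preimage locally has the same form, and in particular is null. This gives all the required gaps almost everywhere.

Now fix $1\le s<k\le q$ and a connected component $\mathcal C$ of $\mathcal P_s$. Remove the set $\{\operatorname{rank}X<r\}$, which has codimension $d-r+1\ge2$. Then remove the above preimages for $i=s-1$ and $i=s$. Removing relatively closed sets of this kind does not disconnect an open set. So the remainder $\mathcal C'$ is open, connected and of full measure in $\mathcal C$.

The function $p\mapsto D_{s,k}(1)^2$ is real analytic on $\mathcal C'$. Its zero set is null unless it vanishes identically. By continuity, it suffices to find one instance in $\mathcal C$ at which both gaps at $k$ are present and $D_{s,k}(1)\ne0$.

**Step 2: removing the tail.** Start anywhere in $\mathcal C$. Move $X$ by a path in $SO(r)$ until its columns are orthogonal with decreasing norms. Then shrink the last $r-s$ columns to zero. This does not increase any $\tau_i$, and does not decrease $g_i$ for $i\le s$. So we reach an instance $p_0=(\mathcal A,[X_s,0])\in\mathcal C$.

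By Step 1, after a small change of $\mathcal A$ we may assume that $N(W_{s-1})$ has a gap at $k$ at $p_0$. At this instance, $W_s=N(W_s)=Z_0$, where $Z_0$ now denotes $X_sX_s^\top$.

Put $l=k-s$. The top eigenspace of $\wedge^k(I+\mu Z_0)$ is $\omega_{s,s}\wedge(\wedge^l\ker Z_0)$. The planes $P_j$ contain $\operatorname{range}Y_j$, which tends to $\operatorname{range}Z_0$. Hence $\|\Pi\xi_j\|/\|\xi_j\|\to1$. By Lemma 4.2(2), at phase $z=1$,
$$\xi_\infty(p_0)=\omega_{s,s}\wedge\psi\qquad\text{for some }0\ne\psi\in\wedge^l\ker Z_0 .$$

**Step 3: adding an infinitesimal tail.** For $T$ symmetric and supported on $\ker Z_0$, let $\dot W\in\mathcal T_{Z_0}$ be the solution of $H(T-\dot W)\perp\mathcal T_{Z_0}$. It exists and is unique, since RIP makes $H$ positive definite on $\mathcal T_{Z_0}$. Put $\tilde HT=H(T-\dot W)$, which is again supported on $\ker Z_0$. Then
$$\langle\tilde HT,T'\rangle=\langle\mathcal A(T-\dot W),\mathcal A(T'-\dot W')\rangle,$$
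so $\tilde H$ is self-adjoint. Since $\operatorname{rank}\dot W\le2s$ and $2l+2s\le2r$, RIP gives
$$\langle\tilde HT,T\rangle>0\qquad\text{if }0<\operatorname{rank}T\le2l.\tag{C.1}$$

Let $T_0$ maximize $\langle\tilde HT,T\rangle$ over rank-$l$ orthogonal projectors on $\ker Z_0$. For any other such projector $T$, maximality and (C.1) give
$$2\langle\tilde HT_0,T-T_0\rangle\le-\langle\tilde H(T-T_0),T-T_0\rangle<0 .$$
So $T_0$ is the unique maximizer of $\langle\tilde HT_0,\cdot\rangle$ among these projectors. By Ky Fan's principle, $\tilde HT_0$ has a gap at $l$ on $\ker Z_0$, and $T_0$ is its top-$l$ spectral projector.

Let $\Psi(T)$ be the top-$l$ spectral projector of $\tilde HT$ on $\ker Z_0$. This is a smooth map on projectors near $T_0$. Suppose that $D\Psi(T_0)[\dot T]=0$. Differentiating $[\tilde HT,\Psi(T)]=0$ shows that $\tilde H\dot T$ commutes with $T_0$. But $\dot T$ is off-diagonal with respect to $T_0$, and has rank at most $2l$. Hence $\langle\tilde H\dot T,\dot T\rangle=0$, and $\dot T=0$ by (C.1).

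By the inverse function theorem, the image of $\Psi$ contains an open set of $l$-planes. The nonzero polynomial $\langle\psi,u_1\wedge\dots\wedge u_l\rangle$ cannot vanish on an open set. So we can fix $T=VV^\top$, with $V^\top V=I_l$, such that the unit wedge $\psi'$ of $\Psi(T)$ satisfies $\langle\psi',\psi\rangle\ne0$.

**Step 4: conclusion.** For small $\varepsilon>0$, the instance $p_\varepsilon=(\mathcal A,[X_s,\sqrt\varepsilon\,V,0])$ lies in $\mathcal C$ and has target $Z_0+\varepsilon T$. By the implicit function theorem, $W_s$ is analytic in $\varepsilon$. Differentiating $M(W_s)W_s=0$ at $\varepsilon=0$ gives
$$M(W_s)=\varepsilon\tilde HT+O(\varepsilon^2).$$
Thus $N(W_s)$ has a gap at $k$ for small $\varepsilon>0$, and $\omega_{s,k}(p_\varepsilon)\to\omega_{s,s}\wedge\psi'$ for a suitable choice of signs.

By Lemma 4.2(3), $D_{s,k}(1)-\langle\omega_{s,k},\pi_{s,k}^{-j}\xi_j\rangle\to0$ as $j\to\infty$, uniformly in small $\varepsilon$. Each $\pi_{s,k}^{-j}\xi_j$ is continuous at $p_0$. We may therefore exchange the limits:
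$$\lim_{\varepsilon\to0}D_{s,k}(1)\big|_{p_\varepsilon}=\langle\omega_{s,s}\wedge\psi',\xi_\infty(p_0)\rangle=\langle\psi',\psi\rangle\ne0 .$$
This provides the instance required in Step 1. ∎

## D Proof of Theorem 4.3

**The operator.** Choose coordinates with $Z^*=\operatorname{diag}(\lambda_1,\dots,\lambda_d)$, and let $s$ attain $\chi$. Since $\tau_r=g_r$, we have $s<r$. Put $g=g_s$ and $\tau=\tau_{s+1}$. From $\tau_s\le g+2\tau$ we get $g/\tau\le2/(\chi-1)$.

Let $w=(0,\dots,0,\lambda_{s+1},\dots,\lambda_d)^\top/\tau$, and let $e$ be the $(s+1)$-th coordinate vector. For $a>0$, put $\vartheta=1/(1+3a)$. Let $H$ fix all off-diagonal entries, and act on the diagonal by
$$\vartheta\big(I+a(ew^\top+we^\top)\big).$$
Its spectrum lies in $[1-4a,1]$. Let $\mathcal A$ be $H^{1/2}$, written in an orthonormal basis.

Define
$$\beta=\lambda_{s+1}+a(\tau+\lambda_{s+1}^2/\tau),\qquad \nu=1+2a\lambda_{s+1}/\tau .$$
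Choose $a$ slightly above the value at which $\beta=\lambda_s$. Then, with $\lambda_0=\infty$,
$$a<g/\tau,\qquad\lambda_s<\beta<\lambda_{s-1},\qquad\beta^2/\nu<\lambda_s^2 .$$
In particular, $\delta\le4a<9/\chi$ and $\lambda_{s+1}\le\beta/\nu<\lambda_s$.

**The chain.** For $Z=\operatorname{diag}(x_1,\dots,x_{s+1},0,\dots,0)$, the matrix $M(Z)$ is diagonal, with entries
$$M_{ii}=\begin{cases}\vartheta(\lambda_i-x_i),&i\le s,\\ \vartheta(\beta-\nu x_{s+1}),&i=s+1,\\ \vartheta\lambda_i\big(1+a(\lambda_{s+1}-x_{s+1})/\tau\big),&i>s+1.\end{cases}$$
For $0\le x_{s+1}\le\beta/\nu$, the entries in the last line lie in $[0,\vartheta\lambda_s)$.

Define $W_0,\dots,W_{s+1}$ by switching on the coordinates in the order $1,\dots,s-1,s+1,s$. Coordinate $i\le s$ takes the value $\bar x_i=\lambda_i$, and coordinate $s+1$ takes $\bar x_{s+1}=\beta/\nu$.

Before activation, the corresponding entries of $N$ are
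$$\vartheta\lambda_1>\dots>\vartheta\lambda_{s-1}>\vartheta\beta>\vartheta\lambda_s .$$
Activation raises an entry to $\bar x_i$, since $\vartheta\nu<1$. So for $j\le k\le s+1$, the matrix $N(W_j)$ has a gap at $k$, and its top-$k$ eigenspace is spanned by the first $k$ coordinates in our order.

By (A.1), $DG(W_j)$ multiplies each matrix entry in $\mathcal T_{W_j}$ by a scalar:

- $1-\mu(\bar x_i-M_{ll})$, for $i$ active and $l$ inactive;
- $1-\mu(\bar x_i+\bar x_l)$, for distinct active $i$ and $l$;
- $1-2\mu\vartheta\lambda_i$ or $1-2\mu\vartheta\beta$, on the diagonal.

All these numbers lie in $(0,1)$, so $W_j$ is stable.

By the formula in Lemma 4.1, only the next coordinate moves along each exit curve. It evolves by $x\mapsto x(1+c'(\bar x-x))^2$, with $0<c'\bar x\le\mu\lambda_1$, and so increases to $\bar x$. Hence $(W_j)$ is a chain. Every $\tilde B$ along it is diagonal, so the transported planes are constant. By Lemma 4.2(2), the chain is transversal.

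**The conclusion.** Activating a coordinate $i\le s$ lowers $4\phi$ by $\vartheta\lambda_i^2$. Activating coordinate $s+1$ lowers it by only $\vartheta\beta^2/\nu<\vartheta\lambda_s^2$. Thus $\phi(W_s)>\phi(Z^\circ)$, where $Z^\circ=\operatorname{diag}(\lambda_1,\dots,\lambda_s,0,\dots,0)$.

Let $\mathcal Y$ be the closure of the union of the first $s$ exit curves and the points $Y_j^{s+1}(z)$ with $j\le-J$ and $z\in[1,b_{s,s+1}]$. For a large fixed $J$, we have $\min_{\mathcal Y}\phi>\phi(Z^\circ)$. By Lemma 4.2(3), this inequality and transversality persist for nearby instances. For all of them, $\phi(Z^\circ)\ge\phi(Z_s^*)$.

Apply Section 5 to such an instance, and put $T=n_{s+1}-J$. For $\eta$-good pairs, (a), (b) and (5.6) show that $\max_{n\le T}\operatorname{dist}(Z_n,\mathcal Y)\to0$. By (5.6),
$$\liminf_{\alpha\to0}\sigma_{s+1}(Z_T)\ge\min_{z\in[1,b_{s,s+1}]}\sigma_{s+1}\big(Y_{-J}^{s+1}(z)\big)>0 .$$
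This gives both inequalities of the theorem, with $c$ independent of $\eta$. Letting $\eta\to0$ shows that their probability tends to one. ∎
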